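\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator*{\kmin}{min^{(\mathit{k})}}

\title{Model-Based Reinforcement Learning with Finite Ensembles:\\ Dimension-Free Resampling and a Coding Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning represents a belief over dynamics by a finite ensemble, and then optimizes a policy against that ensemble. We ask how large the ensemble must be, and show that the answer depends on when its members are drawn. In the pessimism-modulated game of Guo, Shao and Geng, every step draws $N$ candidates anew and follows the $k$th worst. For horizon $H$, $A$ actions and returns in $[0,1]$, we prove that $O(NH^2\log(AN)/\epsilon^2)$ models suffice to find an $\epsilon$-optimal policy, and that $\Omega(NH^2\log A/\epsilon^2)$ are necessary. The state space is arbitrary, and nothing is assumed about smoothness or about correlations in the belief. Plain dynamic programming on the ensemble attains this rate for small $\epsilon$. The picture changes when one member is kept for a whole episode. Even if all models and policies have overlapping state distributions, the ensemble size needed to compete with Markov policies on $S$ states is equivalent, for each fixed $H$, to the message length of the best $H$-query locally decodable code. It is $\Theta(\log S)$ for two steps, exceeds every power of $\log S$ for three steps, and is nearly linear in $S$ for polylogarithmic horizons.
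\end{abstract}

\section{Introduction}
With limited data, model-based reinforcement learning (RL) should plan against a belief over the dynamics rather than against one estimate. In practice the belief is available only through an ensemble of posterior samples, independently trained networks or simulators of related tasks. A planner that searches over all policies may exploit accidents of this sample.

Ensembles are used in two ways. Under \emph{persistence}, one member governs an entire episode, as in training on randomized simulators \cite{EPOpt} and in percentile optimization \cite{DM}. Under \emph{resampling}, members are drawn again at every step \cite{METRPO,MBPO}. Some methods offer both \cite{PETS}. Guo, Shao and Geng \cite{PMDB} built a pessimistic offline method on resampling: each transition follows the $k$th worst of $N$ fresh candidates. Their theory treats the belief as given, while their experiments represent it by $100$ networks on continuous state spaces. They also warn that a few fixed samples can lose the knowledge that a belief contains. How much is lost, and does the loss grow with the state space?

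The usual tools do not answer this. Tabular analyses need independent samples at each state-action pair and a union bound over pairs \cite{Azar,Li}. Continuous analyses need regular dynamics or a restricted policy class \cite{Rust,PEGASUS,SN}. Sparse sampling needs neither, but uses exponentially many fresh samples \cite{KMN}. An ensemble reuses the same few draws at every state and step.

We prove that under resampling the necessary ensemble size does not depend on the state space at all. For every $k$ it is of order $NH^2\log A/\epsilon^2$, up to replacing $\log A$ by $\log(AN)$. With KL regularization, the action space can be arbitrary too. The special case $N=1$ is a minimax optimal out-of-sample guarantee for stochastic control with finitely many actions and an unknown disturbance law.

We then show that persistence admits no such guarantee, even under strong overlap. A Markov policy acts as a codeword, and a model acts as a decoder that reads $H$ of its symbols. We prove reductions in both directions, so determining the ensemble size amounts to determining the optimal length of locally decodable codes. All proofs are in Appendix~\ref{app}.

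\section{Preliminaries}
\paragraph{Markov decision process} The state and action spaces $\mathcal S,\mathcal A$ are measurable spaces. A \emph{model} $\tau=(\tau_0,\dots,\tau_{H-1})$ is a sequence of transition kernels, and we write $\tau_hV(s,a)=\int V(s')\,\tau_h(ds'|s,a)$. The initial law $\rho_0$ and the return $R(s_H)\in[0,1]$ are known. Running rewards are covered by adding their accumulated sum to the state.

\paragraph{Dynamics belief and ensemble} A \emph{belief} $\PP$ is any distribution over models for which the kernels are jointly measurable in $(\tau,s,a)$. Transitions at different states and steps may be arbitrarily dependent. An \emph{ensemble} consists of $m$ independent draws from $\PP$, and $\widehat\PP$ is its empirical distribution. An algorithm sees these $m$ models completely and has no other access to $\PP$.

\paragraph{Alternating Markov game (AMG)} Fix $1\le k\le N$, and let $\kmin$ denote the $k$th smallest entry of a list. The game of \cite{PMDB} has the backup
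\[
\mathcal B_hV(s,a)=\E_{\T\sim\PP^N}\Big[\kmin_{\tau\in\T}\tau_hV(s,a)\Big].
\]
Given a reference policy $\mu$ and $\alpha\ge0$, the values of a Markov policy $\pi$ are $V_H^\pi=R$ and
\[
V_h^\pi(s)=\E_{a\sim\pi_h(\cdot|s)}\big[\mathcal B_hV^\pi_{h+1}(s,a)\big]-\alpha\KL\big(\pi_h(\cdot|s)\,\|\,\mu(\cdot|s)\big).
\]
Put $J(\pi)=\E_{\rho_0}V_0^\pi$. We consider two cases.
\begin{itemize}
\item \emph{Unregularized:} $\alpha=0$, $|\mathcal A|=A<\infty$, $\mu$ is uniform, and $\mathcal GQ(s)=\max_aQ(s,a)$.
\item \emph{Regularized:} $\alpha>0$, $\mathcal A$ and $\mu$ are arbitrary, and $\mathcal GQ(s)=\alpha\ln\E_\mu e^{Q(s,a)/\alpha}$.
\end{itemize}
In both, $\mathcal GQ(s)$ is the maximum of $\E_pQ(s,\cdot)-\alpha\KL(p\|\mu(\cdot|s))$ over action distributions $p$. The maximizer is called \emph{greedy}, with ties broken by any measurable rule. The optimal values satisfy $V_h^*=\mathcal G\mathcal B_hV_{h+1}^*$. Their greedy policy is $\pi^*$, and $J^*=J(\pi^*)$. Throughout, $C$ and $c$ denote positive absolute constants.

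\section{Ensembles under Resampling}\label{sec:resample}
\subsection{Formulation}
Starting from $\widehat V_H=R$, compute $\widehat Q_h$ in one of the two ways below and set $\widehat V_h=\mathcal G\widehat Q_h$. Output the greedy policy $\widehat\pi$ and the estimate $\widehat J=\E_{\rho_0}\widehat V_0$.

\paragraph{Shared ensemble} All steps draw candidates from all members, as in \cite{PMDB}:
\[
\widehat Q_h(s,a)=\E_{\T\sim\widehat\PP^N}\Big[\kmin_{\tau\in\T}\tau_h\widehat V_{h+1}(s,a)\Big].
\]

\paragraph{Partitioned ensemble} Form disjoint groups $\T_{h,b}$ of $N$ members, with $n=\lfloor m/(NH)\rfloor$ groups for each step, and use them at all states:
\[
\widehat Q_h(s,a)=\frac1n\sum_{b=1}^n\kmin_{\tau\in\T_{h,b}}\tau_h\widehat V_{h+1}(s,a).
\]

Neither method can be justified by uniform convergence over policies. Suppose that models are indexed by a uniform $w\in[0,1]$, that the first transition leads to state $w$, and that the second action, $0$ or $1$, is the return. Consider the policy that plays $1$ only at the sampled indices. Its value is $1$ under $\widehat\PP$ and $0$ under $\PP$, for every $m$. A guarantee must therefore use the fact that $\widehat\pi$ is greedy at \emph{every} state, including states that no member reaches.

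\subsection{Dimension-Free Ensemble Size}
\begin{theorem}[Sufficient Size]\label{thm:upper}
Let $\epsilon,\delta\in(0,1]$, and set
\[
B=\ln\frac1\delta+\begin{cases}H\ln(2AN)&\text{in the unregularized case,}\\ H\ln(2N)+1/\alpha&\text{in the regularized case.}\end{cases}
\]
Suppose that
\[
m\ge\frac{384\,NHB}{\epsilon^2}\ \ \text{(partitioned)},\qquad\text{or}\qquad
m\ge C\Big(\frac{NHB}{\epsilon^2}+\frac{N^2H^2B\ln m}{\epsilon}\Big)\ \ \text{(shared)}.
\]
Then for every state space, every belief and every $k$,
\[
\max\big\{J^*-J(\widehat\pi),\ |\widehat J-J(\widehat\pi)|\big\}\le\epsilon
\]
holds with probability at least $1-\delta$, and also in expectation.
\end{theorem}

The Bellman error of the ensemble may be large at some states. However, only errors along a trajectory driven by \emph{fresh} candidates affect the true value. The ensemble influences that trajectory through one action and one candidate index per step. The trajectory thus carries at most $H\ln(AN)$ nats about the ensemble, however rich its states are. The proof combines this observation with a total variance bound that holds although the backup is in general neither convex nor concave.

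\begin{theorem}[Necessary Size]\label{thm:lower}
Let $\alpha=0$, $A,H\ge2$, $1\le k\le N$ and $m\ge1$. For every algorithm there is a problem with finitely many states on which its output satisfies
\[
\E\big[J^*-J(\widehat\pi)\big]\ge c\,\min\Big\{1,\ \sqrt{NH^2\ln A/m}\Big\}.
\]
\end{theorem}

If $N$ is at most a fixed power of $A$, the minimax ensemble size is therefore $\Theta(NH^2\ln A/\epsilon^2)$ for all $\epsilon$ below an absolute constant. The shared ensemble attains it once $\epsilon\le1/(NH\ln m)$. The factor $N$ is necessary for every order statistic, including the median.

\medskip\noindent\textbf{Remark 1} (Data-Driven Stochastic Control). \emph{Let $s_{h+1}=f_h(s_h,a_h,w_h)$, with known measurable $f_h$ and i.i.d.\ disturbances $w_h$ of unknown law. Each observed disturbance defines a model. With $N=k=1$ and $\alpha=0$, $J(\pi)$ is the true expected return. Hence $\Theta(H^2\ln A/\epsilon^2)$ observations are sufficient and, in the worst case, necessary. No continuity, convexity or bound on the dimension of states or disturbances is needed.}

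\medskip\noindent\textbf{Remark 2} (Discounted Game). \emph{Take $\alpha=0$, discount $\gamma$ and rewards in $[0,1-\gamma]$. The shared bound also holds for the stationary solution of the discounted game of \cite{PMDB}, with $H=\lceil\ln(6/\epsilon)/(1-\gamma)\rceil$.}

\section{Ensembles under Persistence}\label{sec:persist}
\subsection{Formulation}
Let $J(\pi,\tau)$ be the expected return when $\tau$ governs the whole episode, and let $\bar J(\pi)=\E_{\tau\sim\PP}J(\pi,\tau)$. This is the persistent counterpart of $N=k=1$. We take $S$ states and two actions.

If different models visit different states, an ensemble may say nothing about the states of a new model. We exclude this obstacle by the analogue of all-policy concentrability. A belief has \emph{overlap} $K$ if there are distributions $\nu_0,\dots,\nu_{H-1}$ such that
\[
\Pr\nolimits_{\pi,\tau}(s_h=s)\le K\nu_h(s)
\]
for all $h<H$, all states, all policies and all models in its support.

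Let $m_H(S,K,\epsilon)$ be the least $m$ for which some algorithm achieves
\[
\E\,\bar J(\widehat\pi)\ge\max_{\pi\text{ Markov}}\bar J(\pi)-\epsilon
\]
on every such problem. The output $\widehat\pi$ may depend on the history.

\paragraph{Locally decodable code (LDC)} A map $\mathsf C:\{\pm1\}^L\to\{\pm1\}^n$ is an $(H,\zeta,\eta)$-LDC \cite{KT} if each $j\le L$ has a randomized decoder with the following property. Given any word that differs from $\mathsf C(x)$ in at most $\zeta n$ positions, it reads at most $H$ positions, possibly adaptively, and returns $x_j$ with probability at least $1/2+\eta$. Let $L_H(n,\zeta,\eta)$ be the largest possible message length $L$.

\subsection{Equivalence with Locally Decodable Codes}
\begin{theorem}[Equivalence]\label{thm:ldc}
Let $\epsilon\in(0,1)$ and $K\ge1$.
\begin{enumerate}
\item[(i)] If $\epsilon\le2^{-H-2}\zeta\eta$, then $m_H(2n,2,\epsilon)\ge2^{-H-1}\zeta\eta\,L_H(n,\zeta,\eta)$.
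\item[(ii)] Maximizing the average return of the ensemble over deterministic Markov policies gives
\[
m_H(S,K,\epsilon)\le\frac{C\ln(2/\epsilon)}{\epsilon^2}\Big[1+L_H\Big(2HS,\ \frac{c\epsilon}{HK},\ c\epsilon\Big)\Big].
\]
\end{enumerate}
\end{theorem}

For fixed $H$, each quantity thus bounds the other up to constants, with the number of queries exactly equal to the horizon. Every code construction is a lower bound for all learning algorithms, and every learning algorithm is a lower bound on code length.

\begin{corollary}[Growth with the State Space]\label{cor}
Fix $K\ge2$ and a sufficiently small $\epsilon>0$. As $S\to\infty$:
\begin{itemize}
\item $m_2(S,K,\epsilon)=\Theta(\log S)$;
\item $\exp\big(\Omega\big(\frac{(\log\log S)^2}{\log\log\log S}\big)\big)\le m_3(S,K,\epsilon)\le S^{1/3}(\log S)^{O(1)}$;
\item $m_H(S,K,\epsilon)=O\big(S^{1-1/\lceil H/2\rceil}\log S\big)$ for each fixed $H\ge4$.
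\end{itemize}
Moreover, for every integer $r\ge2$ and infinitely many $S$, some $H\le(\log_2S)^r$ satisfies $m_H(S,2,1/5)\ge S^{1-1/r}/4$.
\end{corollary}

With three steps, resampling needs $O(1/\epsilon^2)$ models without any overlap assumption. Persistence needs more than any power of $\log S$, even with overlap $2$. At polylogarithmic horizons it nearly reaches the bound $O(HS/\epsilon^2)$ obtained by counting policies.

\medskip\noindent\textbf{Remark 3} (Pessimistic Criteria). \emph{The last lower bound holds for every criterion that lies between the minimum and the mean of $J(\pi,\tau)$. Examples are conditional value at risk and the expected worst of $N$ persistent models.}

\section{Related Works}
\paragraph{Planning from samples} Sparse sampling \cite{KMN} is the closest result without dependence on the state space. It draws new samples at every node of a search tree. PEGASUS \cite{PEGASUS} reuses scenarios but relies on uniform convergence over a policy class. Random grids and sample average approximation are analyzed under Lipschitz conditions \cite{Rust,SN}. Product empirical distributions generalize under finite support or strong monotonicity \cite{GHTZ}. For quantile backups, Lobo et al.\ \cite{Lobo} bound the sampling error at a fixed value function. Recently, Pla et al.\ \cite{Pla} planned with one fixed dictionary of sampled transition tables, using a function class whose log-size is polynomial in the numbers of states and actions. We know of no earlier bound for a fixed ensemble that is free of both state-space size and regularity.

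Our proof borrows the total variance argument from \cite{Azar}, the information bound on selection bias from \cite{RZ}, and the blocking of U-statistics from \cite{Hoeffding}. For the shared ensemble it uses the stability inequality of \cite{BKZ} with the centering of \cite{KZ}.

\paragraph{Generalization across models} Tamar et al.\ \cite{Tamar} apply stability to the persistent criterion with history-dependent policies, and show that empirical maximization can need exponentially many models in the horizon. Rimon et al.\ \cite{Rimon} obtain bounds exponential in the dimension of the model parameter. Lim et al.\ \cite{Lim} remove the state-space size from particle approximations by bounding likelihood ratios of whole observation sequences. Theorem~\ref{thm:ldc} assumes only overlap of individual states.

\paragraph{Locally decodable codes} The extraction of disjoint query sets from a decoder is due to Katz and Trevisan \cite{KT}. Bri\"et, Dvir and Gopi \cite{BDG} showed that a failure of uniform convergence for smooth functions on the cube yields an LDC, and Theorem~\ref{thm:ldc}(ii) follows their idea. What we add is the identification of Markov policies with codewords, and a converse that holds against every learning algorithm.

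\section{Discussion}
The AMG of \cite{PMDB} can be learned from an ensemble of polynomial size on any state space. The persistent criterion cannot, and under overlap its cost is that of local decoding. The two criteria are different objectives. Resampling discards dependence between transitions, so Theorem~\ref{thm:upper} does not certify the return in one persistent unknown model.

The results are statistical. They assume independent members and exact dynamic programming. Three quantitative gaps remain. We have not matched the term $\ln N$ in Theorem~\ref{thm:upper}. We do not know how much of the second term is needed for the shared ensemble. Finally, Theorem~\ref{thm:ldc}(i) loses a factor $2^H$, so the long-horizon bound needed a separate construction.

\appendix
\section{Theorem Proof}\label{app}
\subsection{Preliminaries}
The first lemma strengthens Lemma 1 of \cite{PMDB}.

\begin{lemma}[Selection]\label{lem:select}
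For $x,y\in\mathbb R^N$, some index $j$ satisfies both $x_j\ge\kmin x$ and $y_j\le\kmin y$. In particular, $\kmin$ is monotone and $1$-Lipschitz in the sup norm.
\end{lemma}
\begin{proof}
At least $N-k+1$ indices satisfy the first inequality and at least $k$ satisfy the second. A common index gives $\kmin x-\kmin y\le x_j-y_j$.
\end{proof}

Besides the inequalities of Bernstein, McDiarmid and Massart, we use three known facts.
\begin{enumerate}
\item[(F1)] (Donsker--Varadhan.) For probability measures $P,P_0$ and bounded $F$, $\E_PF\le\KL(P\|P_0)+\ln\E_{P_0}e^F$.
\item[(F2)] (\cite[Theorem 4]{BKZ}, with $M=0$.) Let $g_1,\dots,g_n$ be functions of independent variables $Z_1,\dots,Z_n$. Suppose that $\E[g_b|Z_b]=0$, that $\E[g_b|(Z_i)_{i\ne b}]=0$, and that changing any one $Z_i$ with $i\ne b$ changes $g_b$ by at most $\beta$. Then $\|\sum_bg_b\|_t\le12\sqrt2\,tn\beta\lceil\log_2n\rceil$ for $t\ge2$.
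\item[(F3)] (\cite[Theorem 1]{MV}.) Let $\mathcal F$ be a class of $[0,1]$-valued functions. Let $\mathrm{fat}(\xi)$ be the largest $L$ for which there are points $z_1,\dots,z_L$ and levels $\theta_j$ such that every $x\in\{\pm1\}^L$ has some $f\in\mathcal F$ with $x_j(f(z_j)-\theta_j)\ge\xi$ for all $j$. For every probability measure and $t\in(0,1)$, $\mathcal F$ has a $t$-net in $L_2$ of size at most $(2/t)^{C\,\mathrm{fat}(ct)}$.
\end{enumerate}

\subsection{Proofs for Section \ref{sec:resample}}
Fix the ensemble for now. The functions $\widehat Q_h$, $\widehat V_h$ and $V_h^*$ take values in $[0,1]$. Define
\[
\ell_h(\T;s,a)=\kmin_{\tau\in\T}\tau_h\widehat V_{h+1}(s,a),\qquad
e_h=\widehat Q_h-\mathcal B_h\widehat V_{h+1},\qquad
\sigma_h^2=\operatorname{Var}_{\T\sim\PP^N}\ell_h .
\]
A \emph{run} is specified by a policy $\pi$ and a selection rule. It starts from $s_0\sim\rho_0$. At step $h$ it draws $a_h\sim\pi_h(\cdot|s_h)$ and a fresh $\T_h\sim\PP^N$, selects an index $j_h\le N$, and draws $s_{h+1}$ from the selected candidate. For a run, put $d_h=\KL(\pi_h(\cdot|s_h)\|\mu(\cdot|s_h))$ and
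\[
\Err=\E\sum_h|e_h(s_h,a_h)|,\qquad\Sigma=\E\sum_h\sigma_h^2(s_h,a_h),\qquad D=\E\sum_hd_h .
\]

\begin{lemma}[Comparison and Total Variance]\label{lem:runs}
For every ensemble there are two runs, marked $+$ and $-$, with
\[
\widehat J-J(\widehat\pi)\le\Err^+,\qquad J^*-\widehat J\le\Err^-.
\]
Each of them satisfies $\alpha D\le1+\Err$ and $\Sigma\le3+2\Err$.
\end{lemma}
\begin{proof}
\emph{Run $+$.} Follow $\widehat\pi$. Select the first candidate whose value under $\widehat V_{h+1}$ is at least the $k$th minimum for $\widehat V_{h+1}$, and whose value under $V^{\widehat\pi}_{h+1}$ is at most the $k$th minimum for $V^{\widehat\pi}_{h+1}$. It exists by Lemma~\ref{lem:select}. Then
\begin{align*}
\widehat V_h(s_h)&\le\E\big[e_h-\alpha d_h+\widehat V_{h+1}(s_{h+1})\mid s_h\big],\\
V^{\widehat\pi}_h(s_h)&\ge\E\big[-\alpha d_h+V^{\widehat\pi}_{h+1}(s_{h+1})\mid s_h\big].
\end{align*}
Summing gives $0\le\widehat J\le\E R-\alpha D+\Err$ and $J(\widehat\pi)\ge\E R-\alpha D$. Hence $\widehat J-J(\widehat\pi)\le\Err$ and $\alpha D\le1+\Err$.

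\emph{Run $-$.} Follow $\pi^*$. Select the first candidate that is at least the $k$th minimum under $V^*_{h+1}$ and at most the $k$th minimum under $\widehat V_{h+1}$. Since $\widehat V_h\ge\E_{\pi^*}\widehat Q_h-\alpha d_h$, the same summation gives $0\le J^*\le\E R-\alpha D$ and $\widehat J\ge\E R-\alpha D-\Err$. Hence $J^*-\widehat J\le\Err$ and $\alpha D\le1$.

\emph{Variance.} Use $f(x)=x^2$ for run $+$ and $f(x)=(1-x)^2$ for run $-$. In each case the selected candidate $\tau$ satisfies $f(\tau_h\widehat V_{h+1})\ge f(\ell_h)$, and $f$ is $2$-Lipschitz on $[0,1]$. By Jensen's inequality,
\[
\E f(\widehat V_{h+1}(s_{h+1}))\ge\E f(\ell_h)=\E\big[f(\mathcal B_h\widehat V_{h+1})+\sigma_h^2\big]\ge\E\big[f(\widehat Q_h)-2|e_h|+\sigma_h^2\big].
\]
In run $+$ we have $\E[\widehat Q_h|s_h]\ge\widehat V_h(s_h)$, so $\E f(\widehat Q_h)\ge\E f(\widehat V_h)$. In run $-$ we have $\E[\widehat Q_h|s_h]\le\widehat V_h(s_h)+\alpha d_h$, so $\E f(\widehat Q_h)\ge\E f(\widehat V_h)-2\alpha\E d_h$. Telescoping gives $\Sigma\le1+2\Err$ in run $+$, and $\Sigma\le1+2\alpha D+2\Err\le3+2\Err$ in run $-$.
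\end{proof}

We now fix the trajectory and let the ensemble be random.

\begin{lemma}[Error on a Fixed Trajectory]\label{lem:fixed}
Let $\lambda\in(0,1]$ and $m\ge\max\{3,NH\}$. There is a number $\Gamma>0$ such that every deterministic sequence $(s_h,a_h)_{h<H}$ satisfies
\[
\E\exp\Big(\frac1\Gamma\sum_h\big(|e_h|-\lambda\sigma_h^2\big)(s_h,a_h)\Big)\le2^H,
\]
where
\[
\Gamma\le\frac{2NH}{\lambda m}\ \ \text{(partitioned)},\qquad
\Gamma\le C\Big(\frac{NH}{\lambda m}+\frac{N^2H^2\ln m}{m}\Big)\ \ \text{(shared)}.
\]
\end{lemma}
\begin{proof}
\fbox{Partitioned ensemble}

Condition on the groups assigned to steps after $h$. This fixes $\ell_h$, $\sigma_h$ and all later terms of the sum. Then $ne_h$ is a sum of $n$ independent centered variables in $[-1,1]$ with variance $\sigma_h^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\exp(\pm\lambda ne_h)$ is at most $\exp(n\lambda^2\sigma_h^2)$. So the conditional mean of $\exp(\lambda n(|e_h|-\lambda\sigma_h^2))$ is at most $2$. Integrate out steps $0,1,\dots,H-1$ in this order, and take $\Gamma=1/(\lambda n)$.

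\medskip\noindent\fbox{Shared ensemble}

\emph{Step 1: stability.} A candidate set contains a given member with probability at most $N/m$. Both $\kmin$ and $\mathcal G$ are $1$-Lipschitz. By backward induction, replacing one member changes every $\widehat V_h$, and hence every $\ell_h$, by at most $\beta=NH/m$ in sup norm.

Fix $h$, and omit $h,s_h,a_h$ from the notation. Let $n=\lfloor m/N\rfloor\ge m/(2N)$. Split the ensemble into groups $\T_1,\dots,\T_n$ of size $N$ and a remainder. Write $\PP^Ng$ for the mean of $g(\T)$ over a fresh $\T$, and put
\[
\Delta(g)=\frac1n\sum_{b=1}^ng(\T_b)-\PP^Ng.
\]
For each fixed argument $\T$, let $\bar\ell(\T)$ be the mean of $\ell(\T)$ over the ensemble, and let $u=\ell-\bar\ell$. The function $\bar\ell$ is deterministic.

\emph{Step 2: three deviations.} Let $t\ge2$. First, with $\bar\sigma^2=\operatorname{Var}_{\PP^N}\bar\ell$, Bernstein's inequality gives
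\[
|\Delta(\bar\ell)|\le\bar\sigma\sqrt{2t/n}+t/n
\]
except with probability $2e^{-t}$.

Second, McDiarmid's inequality gives $\|u(\T)\|_t\le C\beta\sqrt{mt}$ for each fixed $\T$. By Jensen's inequality and Fubini's theorem, $(\PP^Nu^2)^{1/2}$ satisfies the same moment bound. Markov's inequality then gives, except with probability $e^{-t}$,
\[
\bar\sigma\le\sigma+(\PP^Nu^2)^{1/2}\le\sigma+C\beta\sqrt{mt}.
\]

Third, for fixed $\T$ let $u_b(\T)$ be the conditional mean of $u(\T)$ given the members outside $\T_b$. Then $|u-u_b|\le N\beta$. Put $g_b=u_b(\T_b)-\PP^Nu_b$. Its mean given the other groups is zero. Its mean given $\T_b$ is also zero, because $\E u_b(\T)=0$ for every fixed $\T$. Changing another group changes $g_b$ by at most $2N\beta$. Apply (F2) to the $n$ groups and the remainder, giving the remainder the zero function. This yields $\|\Delta(u)\|_t\le CtN\beta\ln m$. So, except with probability $e^{-t}$,
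\[
|\Delta(u)|\le CtN\beta\ln m.
\]

We have $\sigma\sqrt{2t/n}\le\lambda\sigma^2+t/(2\lambda n)$ and $\sqrt{m/n}\le\sqrt{2N}$. Combining the three estimates gives
\begin{equation}\label{eq:tail}
\Pr\big(|\Delta(\ell)|-\lambda\sigma^2>t\kappa\big)\le4e^{-t}\le e^{2-t},\qquad
\kappa=C\Big(\frac N{\lambda m}+\frac{N^2H\ln m}{m}\Big).
\end{equation}
We may assume that $\kappa\ge N^2/m$.

\emph{Step 3: removing the groups.} The $N$ indices drawn from the ensemble are distinct except with probability at most $N^2/m$. So $e$ is within $\kappa$ of the average of $\Delta(\ell)$ over all orderings of the ensemble. Both $\ell$ and $\sigma$ are invariant under reordering, so \eqref{eq:tail} holds for each ordering. It says that $(|\Delta(\ell)|-\lambda\sigma^2)/\kappa$ is stochastically dominated by $2$ plus a standard exponential variable. By convexity,
\[
\E\exp\Big(\frac{|e|-\lambda\sigma^2}{8\kappa}\Big)\le\frac87\,e^{3/8}\le2.
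\]
Applying convexity once more to the average over $h$ proves the lemma with $\Gamma=8H\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\lambda=\epsilon/24$. In both cases the hypothesis on $m$ gives $\Gamma B\le\epsilon/8$.

Let $G$ be any event about the ensemble with probability at least $\delta$, and fix one of the runs in Lemma~\ref{lem:runs}. Let $P$ be the joint law of the ensemble conditioned on $G$ and of all variables $(s_h,a_h,\T_h,j_h)$ of that run. Let $P_0$ be the corresponding law for an unconditioned ensemble, actions drawn from $\mu$, and uniform indices $j_h$. Under $P_0$ the run is independent of the ensemble, so the bound of Lemma~\ref{lem:fixed} holds under $P_0$.

The two laws use the same kernels for candidate sets and next states. The chain rule gives
\[
\KL(P\|P_0)\le\ln(1/\delta)+H\ln N+\E[D|G].
\]
Write $\bar\Err=\E[\Err|G]\le H$. We have $D\le H\ln A$ in the unregularized case and $D\le(1+\Err)/\alpha$ in the regularized case. In both, $\KL(P\|P_0)+H\ln2\le B(1+\bar\Err)$. By (F1) and Lemma~\ref{lem:runs},
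\[
\bar\Err\le\lambda\,\E[\Sigma|G]+\Gamma B(1+\bar\Err)\le(3\lambda+\Gamma B)(1+\bar\Err)\le\frac\epsilon4(1+\bar\Err).
\]
Thus $\bar\Err\le\epsilon/3$, and $\E[\Err^++\Err^-|G]\le2\epsilon/3$.

Taking $G$ to be the whole space gives this bound in expectation. The event $\{\Err^++\Err^->2\epsilon/3\}$ must have probability less than $\delta$, since otherwise it could serve as $G$. Finally, Lemma~\ref{lem:runs} and $J(\widehat\pi)\le J^*$ bound both quantities in the theorem by $\Err^++\Err^-$.
\end{proof}

\begin{proof}[Proof of Remark 2]
Add the accumulated discounted reward $x\in[0,1-\gamma^h]$ to the state at step $h$. Represent each stationary value function $V$ by $V_h(s,x)=x+\gamma^hV(s)$. These functions lie in $[0,1]$ and satisfy the recursions above. By contraction, replacing one member changes $\widehat V$ by at most $N/((1-\gamma)m)\le NH/m$. The only change in the proof is that the terminal functions differ from each other by at most $\gamma^H\le\epsilon/6$. This adds $\epsilon/6$ to each comparison in Lemma~\ref{lem:runs}, so the total error is at most $\epsilon$.
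\end{proof}

\begin{lemma}[Sensitivity of an Order Statistic]\label{lem:binom}
Let $\phi(v)=\Pr(\mathrm{Bin}(N,v)\ge k)$, and let $q$ satisfy $\phi(q)=1/2$. For $t\in[0,1/2]$, the number $q'=q-t\sqrt{q(1-q)/N}$ is nonnegative and $\phi(q')\le1/2-t/12$.
\end{lemma}
\begin{proof}
Let $X\sim\mathrm{Bin}(N,q)$ have variance $v^2=Nq(1-q)$. Half of its mass is at most $k-1$ and half is at least $k$, so $v\ge1/2$. Hence $q-q'=tq(1-q)/v\le q$.

The fourth central moment is at most $3v^4+v^2\le7v^4$. H\"older's inequality gives $\E|X-\E X|\ge v/\sqrt7$. Therefore
\[
q(1-q)\phi'(q)=\operatorname{Cov}(\mathbf 1\{X\ge k\},X)=\tfrac12\E\big|X-k+\tfrac12\big|\ge\tfrac14\E|X-\E X|\ge\frac v{4\sqrt7}.
\]
The function $\phi$ is the distribution function of the log-concave $\mathrm{Beta}(k,N-k+1)$ density, so it is log-concave. Its tangent bound gives
\[
\phi(q')\le\tfrac12e^{-2\phi'(q)(q-q')}\le\tfrac12e^{-t/(2\sqrt7)}\le\tfrac12-\tfrac t{12}.\qedhere
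\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $d=\lfloor H/2\rfloor\ge H/3$, and let $T\ge H/4$ be the largest odd integer not exceeding $H-d$. The first $d$ steps record the actions as a word $y\in\mathcal A^d$. A model is a table of bits $(\omega_y)_y$. Each of the next $T$ steps adds $\omega_y$ to a counter, regardless of the action. Any remaining step is idle. The return is $1$ if the counter is below $T/2$, and $0$ otherwise.

Values are nonincreasing in the counter. So the backup takes the value of an increment when at least $k$ candidates have $\omega_y=1$, and the value of no increment otherwise. If $\Pr(\omega_y=1)=v$, the value of $y$ is thus $1-\psi(\phi(v))$, where $\psi(p)=\Pr(\mathrm{Bin}(T,p)>T/2)$.

Under the belief $\PP_0$, let the bits be independent with mean $q$, so that every word has value $1/2$. Under $\PP_y$, change the mean of $\omega_y$ to the number $q'$ of Lemma~\ref{lem:binom}, with
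\[
t=\min\Big\{\frac1{2\sqrt T},\ \sqrt{\frac{Nd\ln A}{2m}}\Big\}.
\]
Then $\phi(q')\le1/2-t/12$. Apply the lemma again to $\psi$, with parameter $t\sqrt T/6$. The word $y$ now has value at least $1/2+t\sqrt T/72$.

The likelihood ratio of $\PP_y^m$ to $\PP_0^m$ has second moment $(1+t^2/N)^m\le A^{d/2}$. Let $p_y$ be the probability that the output policy plays $y$. By Cauchy--Schwarz, $\E_yp_y\le(A^{d/2}\E_0p_y)^{1/2}$. Since $\sum_yp_y=1$, some $y$ has $\E_0p_y\le A^{-d}$, and so $\E_yp_y\le2^{-1/4}$. Under this $\PP_y$ the expected loss is at least $(1-2^{-1/4})\,t\sqrt T/72$. The claim follows from $Td\ge H^2/12$.
\end{proof}

\subsection{Proofs for Section \ref{sec:persist}}
For a map $\mathsf C:\{\pm1\}^L\to\{\pm1\}^n$, a uniform message $x$ and a set $I\subseteq[n]$, put
\[
b_{j,I}=\E\Big[x_j\prod_{l\in I}\mathsf C(x)_l\Big].
\]

\begin{lemma}[From Parity Checks to Models]\label{lem:parity}
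Suppose that each $j\le L$ has a family $\mathcal I_j$ of disjoint nonempty sets of size at most $H$, with $\frac1n\sum_{I\in\mathcal I_j}|I|\,|b_{j,I}|\ge w$. Then $m_H(2n,2,\epsilon)\ge(w-2\epsilon)L$.
\end{lemma}
\begin{proof}
Discard the sets with $b_{j,I}=0$. The states are pairs $(l,z)\in[n]\times\{\pm1\}$, and the actions are $\pm1$. Initially $l$ is uniform and $z=1$. The return is $(1+z)/2$.

For each $j$, fix a permutation of $[n]$ that has each $I\in\mathcal I_j$ as a cycle and fixes all other points. For $\iota\in\{\pm1\}$, the model $\tau^{j,\iota}$ acts at step $h$ as follows.
\begin{itemize}
\item If $l\in I\in\mathcal I_j$ and $h<|I|$, it multiplies $z$ by the action.
\item It applies the permutation to $l$.
\item If $h=H-1$, it also multiplies $z$ by $\iota\operatorname{sgn}(b_{j,I})$ when $l\in I\in\mathcal I_j$, and by a random sign when $l$ lies in no such set.
\end{itemize}
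The position $l$ is uniform at every step under every policy. So any belief on these models has overlap $2$, with $\nu_h$ uniform.

Draw $x$ uniformly, and let the belief be uniform on $\{\tau^{j,x_j}:j\le L\}$. The Markov policy $\pi_x(l,z)=\mathsf C(x)_l$ accumulates the product of $\mathsf C(x)$ over the cycle in which it starts. Hence $\E_x\bar J(\pi_x)\ge(1+w)/2$.

Every policy, including a history-dependent one, satisfies $J(\pi,\tau^{j,1})+J(\pi,\tau^{j,-1})=1$. If $j$ was not drawn, then $x_j$ is uniform given the ensemble, and the expected return of $\widehat\pi$ on that model is $1/2$. At most $m$ indices are drawn, so $\E\bar J(\widehat\pi)\le1/2+m/(2L)$. A loss of at most $\epsilon$ for every $x$ therefore forces $m\ge(w-2\epsilon)L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldc}]
\fbox{Part (i)}

Let $\mathsf C$ be an $(H,\zeta,\eta)$-LDC, and fix $j$. Its decoder is a mixture of decision trees of depth at most $H$. The indicator of a leaf is a multilinear polynomial whose coefficients have absolute sum $1$. So the expected output of the decoder is a multilinear polynomial of degree at most $H$, whose coefficients have absolute sum at most $2^H$.

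Call $I$ \emph{good} if $|I|\le H$ and $|b_{j,I}|\ge2^{-H}\eta$. The empty set is not good. Let $\mathcal I_j$ be a maximal family of disjoint good sets. Its union $U$ meets every good set.

Suppose that $|U|\le\zeta n$, and replace the symbols of $\mathsf C(x)$ on $U$ by independent random signs. Monomials that meet $U$ then have correlation zero with $x_j$. All other monomials of degree at most $H$ have absolute correlation below $2^{-H}\eta$. The output thus has correlation at most $\eta$ with $x_j$, while the definition requires at least $2\eta$. Hence $|U|>\zeta n$, and Lemma~\ref{lem:parity} applies with $w=2^{-H}\zeta\eta$.

\medskip\noindent\fbox{Part (ii)}

The objective $\bar J$ is affine in each $\pi_h(\cdot|s)$, so some best Markov policy is deterministic. Let $\mathcal F$ consist of the functions $\tau\mapsto J(\pi,\tau)$ on the support of the belief, for deterministic Markov $\pi$. By symmetrization, (F3) at $t=\epsilon/4$ and Massart's inequality, the empirical maximizer has expected loss at most
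\[
\frac\epsilon2+C\sqrt{\frac{L\ln(2/\epsilon)}m},\qquad L=\mathrm{fat}(\xi),\quad\xi=c\epsilon.
\]
It suffices to build an $(H,\xi/(4HK),\xi/4)$-LDC with message length $L$ and block length $2HS$.

Take models $\tau^1,\dots,\tau^L$, levels $\theta_j\in[0,1]$ and policies $\pi_x$ with $x_j(J(\pi_x,\tau^j)-\theta_j)\ge\xi$ for all $x$ and $j$. Encode $x$ by writing the action of $\pi_x$ at each $(h,s)$ exactly $\lfloor S\nu_h(s)\rfloor+1$ times. This uses at most $2HS$ symbols, and we pad to that length.

The decoder for $j$ simulates one episode of $\tau^j$. At $(h,s)$ it reads a uniformly random copy and plays that action. After observing the return $R$, it outputs $+1$ with probability $(1+R-\theta_j)/2$, and $-1$ otherwise. It makes $H$ queries, and its expected output is $\E R-\theta_j$.

On the uncorrupted word, overlap implies that each position is read with probability at most $K/S$. Suppose that a fraction $\xi/(4HK)$ of the positions is corrupted, and couple the two simulations. They agree unless the uncorrupted simulation reads a corrupted position. This has probability at most $\xi/2$, so $\E R$ changes by at most $\xi/2$. The output has correlation at least $\xi/2$ with $x_j$, and is correct with probability at least $1/2+\xi/4$.
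\end{proof}

\begin{proof}[Proof of Corollary \ref{cor} and Remark 3]
Adding unreachable states shows that $m_H$ is nondecreasing in $S$. An adaptive decoder becomes non-adaptive if it guesses the answers in advance and outputs a random sign when a guess is wrong. This divides its advantage by at most $2^H$.

For fixed $\zeta,\eta>0$, it is known that $L_2=O(\log n)$ and $L_H=O(n^{1-1/\lceil H/2\rceil}\log n)$ \cite{KdW}, and that $L_3\le n^{1/3}(\log n)^{O(1)}$ \cite{AGKM}. For suitable fixed $\zeta,\eta>0$, the Hadamard code has two queries and $n=2^L$. Efremenko's binary codes have three queries and $n\le\exp\exp(O(\sqrt{\log L\log\log L}))$ \cite{Efr}. Substituting these facts into Theorem~\ref{thm:ldc} gives the three listed bounds.

For the last claim we use Reed--Muller codes. Let $d\ge2$ be a power of two, and put $q=d^r$, $n=q^d$, $S=2n$ and $H=q-1\le(\log_2S)^r$. The polynomial functions on $\mathbb F_q^d$ of total degree at most $q-2$ form a space of dimension
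\[
L=\binom{d+q-2}{d}\ge(q/d)^d=n^{1-1/r}.
\]
So there are points $z_1,\dots,z_L$ at which their values can be prescribed freely. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For each $x$, choose such a polynomial $f_x$ with $\chi(f_x(z_j))=x_j$ for all $j$, and set $\mathsf C(x)_z=\chi(f_x(z))$.

Since $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$, the polynomial $f_x$ sums to zero on every line. Let $\mathcal I_j$ consist of the lines through $z_j$, with $z_j$ removed. These sets have size $H$ and partition the other $n-1$ points. The product of $\mathsf C(x)$ over each of them equals $x_j$. Lemma~\ref{lem:parity} with $w=1-1/n\ge15/16$ gives
\[
m_H(S,2,1/5)\ge L/2\ge S^{1-1/r}/4 .
\]
In this construction $\pi_x$ has return $(1+w)/2$ in every model of the belief. A criterion between the minimum and the mean gives $\pi_x$ that value, and gives $\widehat\pi$ at most $\bar J(\widehat\pi)$. This proves Remark 3.
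\end{proof}

\end{document}
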